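# Identifiability of topologies for networks with cycles, hidden nodes and incommensurate delays

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how much of a network of linear dynamical systems is determined by the spectra of a few nodes, when feedback is allowed and the number of hidden nodes is unknown. The link delays are assumed positive and rationally independent. The rational transfer functions and the positive rational spectra of the uncorrelated noises are arbitrary. Two uniqueness theorems are proved. Among networks in which every hidden node is the center of a tripod reaching three sensors, or is a simple two-child confounder, the spectra determine all nodes and links, and all orientations outside single-parent chains issuing from a root. Three sensors can thus suffice for a network of any size. Among stable, strongly 2-connected networks, the spectrum of one node determines the directed graph. For bounded size and order, both results also hold in discrete time for integer delays outside a set of density zero.**

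## I. INTRODUCTION

A basic question about an interconnected system is whether its links can be inferred by passively observing its fluctuations. For trees there is an exact answer. The Minimum Spanning Tree of the coherence distances recovers every rooted tree [2] and, as Materassi showed in [1], every polytree. These guarantees hold for all transfer functions, but every node must be measured and cycles are excluded.

Both restrictions have been hard to remove. With all nodes measured, Wiener filtering handles cycles, at the price of spurious links between parents of a common child [3]. Cancellations can make the topology unidentifiable even with three nodes [4].

Hidden nodes can be located in polytrees [5], [6], and in radial networks where they are well separated [7]. For autoregressive models, the lengths of hidden paths can be recovered under suitable conditions [8]. Generic spectra reveal the separation relations of a graph [9]. The identifiability theory of [10] allows cycles and partial measurements, but assumes a known topology and known inputs. Cycles and hidden variables are treated together in [11], for static models with non-Gaussian noise.

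In this paper we show that cycles and hidden nodes can be handled together from second-order data, with no genericity assumption on the gains, poles, zeros or noise spectra. Constant gains with white Gaussian noise are included. We assume instead that the link delays are rationally independent, as almost all delay vectors are.

Theorem 16 requires that every hidden node be the branching point of a rooted tree reaching three sensors, or a simple confounder of two nodes. Apart from this condition the graph is arbitrary. Theorem 17 shows that one sensor is enough for stable, strongly 2-connected networks. Theorem 18 transfers both results to the discrete-time setting of [1]. These are uniqueness theorems for exact spectra within the stated classes. We do not give an efficient algorithm or a finite-sample bound.

The use of incommensurate lengths comes from Gutkin and Smilansky [12], who showed that the spectrum of a quantum graph determines it. Their proof reads the length of each edge from the orbit that crosses it and returns. Here only differences of travel times are visible, and the delay of a hidden link is not among the data. We recover the links indirectly, by linear programming duality on the set of these differences. Lemma 11 is related to the cancellation-free expansions of [13]. Proposition 15 is in the spirit of the recovery of a matroid from its lattice of flows [14], although the Euclidean norm used there is not available to us.

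**Notation:**

- $f^*(s):=f(-s)$; for matrices, $*$ also transposes;
- $\mathbb F$: the field of real-rational functions;
- $\delta(v)$: the set of edges at the vertex $v$;
- $f(Y):=\sum_{e\in Y}f_e$, for a vector $f$ indexed by edges;
- sets of edges are identified with their indicator vectors.

## II. PRELIMINARY NOTIONS

### A. Graph theory concepts

Directed graphs $G=(V,A)$ are finite, with no self-loops or parallel arcs. Opposite arcs are allowed. We put $n:=|V|$ and fix a nonempty set $S\subseteq V$ of *sensors*. The other nodes are *hidden*.

*Definition 1:* A *root* is a node without parents. An arc is *free* if it lies on a directed path that starts at a root and whose other nodes have one parent each. The graph is *strongly 2-connected* if $n\ge3$ and it is strongly connected, and remains so after deleting any one node.

*Definition 2 (Treks and tripods):* A *trek* is a pair of directed paths from one node to two distinct sensors, sharing only that node. One path may have length zero.

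A *tripod with center $k$* consists of three paths, not necessarily directed, from $k$ to three distinct sensors. The paths share only $k$, and each node has at most one incoming arc in their union.

A tripod is a rooted tree. At least two of its legs are directed away from $k$, and any two legs form a trek.

*Definition 3 (Admissible graphs):* A *simple confounder* is a hidden root with exactly two children, each of which has a parent that is neither the other child nor a hidden root with exactly the same two children. The graph is *admissible* if every hidden node is the center of a tripod or a simple confounder.

By Menger's theorem, a graph is admissible whenever no two other nodes meet all directed paths from a hidden node to $S$.

*Definition 4 (Circulations and splits):* Let $K$ be a loopless multigraph with arbitrarily oriented edges. A *circulation* is an integer flow conserved at every vertex. For $Y\subseteq\delta(v)$, the net flow leaving $v$ through $Y$ is a linear functional on circulations, called a *split* at $v$.

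Complementing $Y$ in $\delta(v)$ changes the sign of the split. We use two classical results.

*Theorem 5 (Whitney; see [15, Sec. 5.3]):* Let $K,K'$ be loopless 3-connected multigraphs. Every bijection between their edges that carries cycles onto cycles is induced by a graph isomorphism.

*Theorem 6 (Frobenius; see [16, Ch. 9]):* Consider a square matrix with independent indeterminates on the diagonal and on the arcs of a strongly connected graph, and zeros elsewhere. Its determinant is an irreducible polynomial.

### B. Linear Dynamic Graphs with delays

*Definition 7:* A *network* on $G$ is a system
$$x_j=e_j+\sum_{(i,j)\in A}H_{ji}(s)\,x_i,\qquad H_{ji}(s)=R_{ji}(s)\,e^{-s\tau_{ji}},$$
with the following properties.

- Each $R_{ji}\in\mathbb F$ is nonzero and has no poles on the imaginary axis.
- The noises $e_j$ are mutually uncorrelated. Their spectra $\sigma_j\in\mathbb F$ are finite and positive on that axis.
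- The delays $\tau_{ji}$ are positive and linearly independent over $\mathbb Q$.
- The determinant $\Delta:=\det(I-H)$ does not vanish on that axis.

The network is *stable* if $\Delta$ has no zeros with $\operatorname{Re}s\ge0$.

With $M:=I-H$ and $\Sigma:=\operatorname{diag}(\sigma_j)$, the spectral density is $\Phi=M^{-1}\Sigma M^{-*}$. As in [1], the $R_{ji}$ need not be causal.

Write $u^\gamma:=e^{-s\gamma}$. Distinct exponentials are linearly independent over $\mathbb F$. Identities between spectra are therefore identities in the group ring $\mathbb F[\Gamma]$, where $\Gamma$ is generated by the delays of the networks under comparison and $(u^\gamma)^*=u^{-\gamma}$. Except for one use of stability in Theorem 17, our proofs rely only on the following facts.

**(F1)** $\Gamma$ is a finitely generated ordered abelian group. The delays of each network are positive and independent in it. In particular, $\mathbb F[\Gamma]$ has unique factorization and its units are the monomials.

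**(F2)** On the frequency axis, $*$ is complex conjugation and each $\sigma_j$ is positive.

**(F3)** If a strong component is a single directed cycle with loop gain $Ru^\gamma$, then $RR^*\ne1$.

To see (F3), note that $1-Ru^\gamma$ is a factor of $\Delta$. If $|R(i\omega)|\equiv1$, this factor vanishes at some frequency, because the phase of $R$ is bounded and $\gamma\omega$ is not.

## III. PROBLEM FORMULATION

The submatrix $\Phi_S$ of $\Phi$ indexed by the sensors is given. The number of hidden nodes, the arcs, the delays, the transfer functions and the noise spectra are unknown. Determine whether two networks with the same $\Phi_S$ must have the same graph, up to the names of the hidden nodes.

Primes will denote objects of the second network.

## IV. PRELIMINARY RESULTS

### A. The equation graph

*Definition 8:* The *equation graph* $B$ is bipartite. It has a *row* $r_j$ and a *column* $c_j$ for each node $j$, and an edge $r_jc_i$ whenever $M_{ji}\neq0$. Its edge set $E$ consists of the diagonal perfect matching $\mu_0$ and one edge for each arc. Edges are oriented from columns to rows. Define
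$$\Lambda:=\{f\in\mathbb Z^E:\ f(\delta(v))=0\text{ at every row and every hidden column }v\}.$$

For $I,J\subseteq S$ with $|I|=|J|$, let $D_{IJ}\subset\Lambda$ be the set of differences $\mu-\nu$ of two matchings such that:

- $\mu$ and $\nu$ cover the same rows;
- $\mu$ covers exactly the columns outside $I$;
- $\nu$ covers exactly the columns outside $J$.

Write $D_{ab}$ for singletons, and let $D$ be the union of all $D_{IJ}$.

The *lag* of $f\in\Lambda$ is $\tau(f):=\sum_e\tau_ef_e$, where diagonal edges have delay zero. The lag is injective on $\Lambda$. Indeed, it determines $f$ on the arcs by (F1), and conservation at the rows gives the rest.

For a directed path or cycle $P$, let $\mu_P$ consist of the arcs of $P$ and the diagonal edges of the nodes off $P$. For a cycle, this is a perfect matching. For a path from $k$ to $a$, it misses only $r_k$ and $c_a$. Thus a trek $(P,P')$ ending at $a,b$ gives $\mu_P-\mu_{P'}\in D_{ab}$, supported on a path of $B$ between $c_a$ and $c_b$.

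For a set $X$ of nodes, or of the corresponding columns, let $N(X)$ be the set of adjacent rows. These are the rows of $X$ and of its children.

*Lemma 9:*

1) If $G$ is admissible, every arc lies on a trek, and $|N(X)|\ge|X|+2$ for every nonempty set $X$ of hidden nodes.
2) If $G$ is strongly 2-connected, then $|N(X)|\geq\min(|X|+2,n)$ for every nonempty $X$, and $B$ is 3-connected.

*Proof:* 1) Every hidden node is the starting point of a trek. This is clear for a tripod center. Each child of a simple confounder is a sensor or a tripod center, so no single node separates both children from $S$. Menger's theorem then gives the trek.

A trek from a node of $X$ leaves $X$ at two distinct nodes. This proves the inequality.

Given an arc $(i,j)$, choose a directed path $P$ from $j$ to a sensor that avoids $i$. If $i$ is a sensor, the arc followed by $P$ gives a trek. Otherwise take a trek from $i$, and follow the arc and $P$ until they first meet it again. Use this route to replace the initial part of the branch that is met. If neither branch is met, replace either branch entirely.

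2) If the inequality failed, deleting at most one node would leave some node unreachable from $X$. Also, every node has at least two parents and two children, so $B$ has minimum degree at least three.

Suppose that deleting $p$ columns and $q$ rows, with $p+q\le2$, divides $B$ into two nonempty parts with no edge between them. By the degree bound, part $i$ has a nonempty column set $X_i$ and a nonempty row set $R_i$. Since $N(X_i)$ misses the rows of the other part, $|R_i|+q\ge|X_i|+2$. Summing over $i$ gives $p+q\geq4$, a contradiction. ∎

The inequality in 1) is the irreducibility condition of [11].

*Lemma 10:* If every hidden node has a directed path to a sensor, then $D$ generates $\Lambda$.

*Proof:* Choose an outgoing arc at each hidden node so that the chosen arcs lead from every node $v$ to a sensor, along a path $P_v$. Let $e=(i,j)$ be any other arc.

If $i\notin P_j$, let $P$ be $e$ followed by $P_j$, and put $f^e:=\mu_P-\mu_{P_i}$. If $i\in P_j$, then $e$ closes a directed cycle $Z$, and we put $f^e:=\mu_Z-\mu_0$. In both cases $f^e\in D$ equals one on $e$ and zero on all other unchosen arcs.

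By subtracting multiples of the $f^e$, any $f\in\Lambda$ is reduced to a vector supported on the diagonal edges and chosen arcs. These edges form a forest with one sensor column in each component. Conservation forces the reduced vector to vanish. ∎

### B. What the spectrum reveals

Put $Q_{IJ}:=\Delta\Delta^*\det\Phi_{I,J}$, so that $Q_{\emptyset\emptyset}=\Delta\Delta^*$. Let $m_e\in\mathbb F$ be the rational part of the entry of $M$ at the edge $e$.

*Lemma 11 (No cancellation):* The exponents occurring in $Q_{IJ}\in\mathbb F[\Gamma]$ are exactly the lags of $D_{IJ}$. The coefficient of $u^{\tau(f)}$ is
$$\pm\, p_f\prod_{f_e=1}m_e\prod_{f_e=-1}m_e^*,\tag{1}$$
where $p_f$ is positive at all but finitely many frequencies. If $f\in D_{ab}$ is supported on a path from $c_a$ to $c_b$ containing $\ell$ rows, the sign is $(-1)^\ell$.

*Proof:* Apply Jacobi's complementary minor identity and the Cauchy–Binet formula to $\Phi^{-1}=M^*\Sigma^{-1}M$. This gives
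$$Q_{IJ}=\pm\sum_{|U|=|I|}\Big(\prod_{j\in U}\sigma_j\Big)\det M_{U^c,I^c}\,\big(\det M_{U^c,J^c}\big)^*,$$
where the sign depends only on $I,J$.

Expand both determinants. The terms are indexed by the pairs $(\mu,\nu)$ of Definition 8, and the exponent of a term is $\tau(\mu-\nu)$. Since the lag is injective, terms with equal exponents have the same $f=\mu-\nu$.

The product of the two permutation signs is the sign of the bijection $I^c\to J^c$ obtained by following $\mu$ and then $\nu$. This bijection fixes the columns on common edges and is determined by $f$ elsewhere. Hence all terms with the same $f$ have the same sign. Their remaining factors are noise spectra and the products $m_em_e^*$ over common edges. This proves (1).

In the case of a path, the cofactor term corresponds to a single cycle on the $\ell+1$ columns of the path. Its sign is $(-1)^\ell$. ∎

In the next three statements, each network is either admissible, or strongly 2-connected with one sensor. Let $\Gamma_0$ be the group generated by the delays of the first network.

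*Lemma 12:* The $Q_{IJ}$ have no common irreducible factor in $\mathbb F[\Gamma_0]$.

*Proof:* By (F1), the monomials $u_e:=u^{\tau_e}$ are independent variables. We have $\Delta=\prod_C\Delta_C$, over the strong components with at least two nodes. Each $\Delta_C$ is irreducible by Theorem 6, since scaling the rows normalizes the diagonal. Its monomials correspond to the families of disjoint directed cycles in $C$.

Since $Q_{IJ}^*=Q_{JI}$, the set of common factors is closed under $*$. If there is one, we may therefore assume that both $g:=\Delta_C$ and $g^*$ are common factors.

In the one-sensor case, with $S=\{a\}$, the polynomial $g=\Delta$ involves the arcs leaving $a$. The nonzero polynomial $Q_{aa}$ does not, which is a contradiction.

In the admissible case, we first show that $g$ and $g^*$ are not associates. Otherwise there is a vector $m$ such that $z\mapsto m-z$ preserves the set of exponent vectors of $g$. As zero is an exponent vector, $m$ is a family of disjoint cycles, and it contains every other such family. Hence $C$ is a single cycle and $g=1-Ru^\gamma$. Association with $g^*$ then means $RR^*=1$, contrary to (F3).

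Thus $gg^*$ divides every $Q_{IJ}$. For each arc $e$ of $C$, the exponents of $u_e$ in $Q_{IJ}$ lie in $[-1,1]$, and $gg^*$ attains both endpoints. So the quotient does not involve $u_e$.

By Lemma 11, the restriction of any $f\in D$ to the arcs of $C$ is then a difference of two families of cycles. It is therefore conserved at every node of $G$. But Lemma 9 gives a trek through an arc of $C$. Its restriction is nonzero and supported on a forest, so it cannot be conserved. ∎

*Proposition 13:* If $\Phi_S=\Phi'_S$, then $Q_{IJ}=cQ'_{IJ}$ for all $I,J$, where $c\in\mathbb F$ is positive on the frequency axis. Moreover, there is an isomorphism $\varphi:\Lambda\to\Lambda'$ such that
$$\tau'(\varphi f)=\tau(f),\qquad\varphi(D_{IJ})=D'_{IJ},\qquad(\varphi f)(\delta(c'_a))=f(\delta(c_a))\quad(a\in S).$$

*Proof:* Put $d:=\Delta'\Delta'^*$, so that $dQ_{IJ}=\Delta\Delta^*Q'_{IJ}$. Group the terms of $d$ by cosets of $\Gamma_0$, writing $d=\sum_\gamma u^\gamma d_\gamma$ with $d_\gamma\in\mathbb F[\Gamma_0]$. Then $\Delta\Delta^*$ divides every $d_\gamma Q_{IJ}$ in $\mathbb F[\Gamma_0]$. By Lemma 12 it divides every $d_\gamma$, and hence $d$.

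By symmetry, $\Delta\Delta^*=cu^\gamma d$ for some monomial $cu^\gamma$. The exponent sets of $\Delta\Delta^*$ and $d$ are both symmetric about zero, so $\gamma=0$. Comparing the coefficients of $u^0$ shows that $c$ is positive.

Lemma 11 now gives $\tau(D_{IJ})=\tau'(D'_{IJ})$, and Lemma 10 gives $\tau(\Lambda)=\tau'(\Lambda')$. Define $\varphi:=(\tau')^{-1}\tau$. The last identity holds on each $D_{IJ}$, where both sides equal $\mathbf 1_{a\in J}-\mathbf 1_{a\in I}$. It therefore holds on $\Lambda$. ∎

### C. From lags to graphs

The spectrum thus reveals $D$ inside an abstract lattice, but not the coordinates $f_e$. The next lemma recovers their sums around each vertex.

*Lemma 14:* Let $y:\Lambda\to\mathbb Z$ be a homomorphism.

1) We have $y\le1$ on $D$ if and only if $y(f)=\pm f(Y)$ for some vertex $v$ and some $Y\subseteq\delta(v)$.
2) Let $a\in S$. We have $y(f)=f(Y)$ for some $Y\subseteq\delta(c_a)$ if and only if $y\le1$ on $D$ and $y\le0$ on every $D_{IJ}$ with $a\in I$.

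*Proof:* Functionals of the stated forms satisfy the inequalities, because a matching has at most one edge at each vertex.

Conversely, extend $y$ to integer edge weights $y_e$. This is possible because $\Lambda$ is a direct summand of $\mathbb Z^E$. Put $\eta:=0$ in case 1) and $\eta:=\delta(c_a)$ in case 2). Maximize
$$\sum_e(y_e-\eta_e)\mu_e-\sum_ey_e\nu_e$$
over real $\mu,\nu\ge0$ subject to these constraints:

- $\mu(\delta(c))$ and $\nu(\delta(c))$ equal one at hidden columns and are at most one at sensor columns;
- $\mu(\delta(r))=\nu(\delta(r))\le1$ at each row.

This is a network flow problem. Flow goes from the columns to the rows along $\mu$, and then to a second copy of the columns along $\nu$. By total unimodularity, the problem and its dual have integer optima [17, Ch. 19]. The integer feasible points are the pairs of Definition 8. So the optimal value is at most one in case 1) and at most zero in case 2).

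A dual optimum consists of integers $\alpha_c,\beta_c,p_r,q_r$ with
$$y_e-\eta_e\le\alpha_c+p_r,\qquad-y_e\le\beta_c+q_r\qquad(e=rc).$$
Here $\alpha_c,\beta_c\geq0$ at sensor columns, and $w_r:=p_r+q_r\ge0$. With $w_c:=\alpha_c+\beta_c$, the optimal value is $\sum_vw_v$.

Set $\hat y_e:=y_e-\alpha_c-p_r$. Then
$$-w_c-w_r\le\hat y_e\le\eta_e,\qquad y(f)=\sum_e\hat y_ef_e+\sum_{b\in S}\alpha_{c_b}f(\delta(c_b)).\tag{2}$$

For $t\ge1$, let $X_t:=\{c:w_c\le-t\}$, a set of hidden columns. By (2), every row in $N(X_t)$ has $w_r\ge t$. Moreover,
$$\sum_vw_v=\sum_{t\ge1}\big(|\{r:w_r\ge t\}|-|X_t|\big)+\sum_c\max(w_c,0).\tag{3}$$
By Lemma 9, each term of the first sum is nonnegative, and is positive if $X_t\neq\emptyset$.

In case 2), it follows that all $w_v$ vanish. Then $\alpha$ vanishes at the sensor columns and $0\le\hat y\le\eta$, as required.

In case 1), suppose first that $X_1=\emptyset$. At most one $w_v$ is nonzero, and it equals one. By (2), $\hat y=-Y$ for some $Y\subseteq\delta(v)$. The last sum in (2) vanishes unless $v$ is a sensor column with $\alpha_v=1$. Hence $y(f)$ is $-f(Y)$ or $f(\delta(v)\setminus Y)$.

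If $X_1\ne\emptyset$, then (3) and Lemma 9 force $|X_1|=n-1$, so we are in the one-sensor case. All other terms of (3) vanish. Thus $w=1$ at every row, $w=-1$ at every hidden column, and $w=0$ at the sensor column $c_a$. Now (2) gives $y(f)=-f(Y)$ with $Y\subseteq\delta(c_a)$. ∎

*Proposition 15 (Splits determine the graph):* Let $K,K'$ be loopless 3-connected multigraphs. Suppose an isomorphism between their groups of circulations carries splits onto splits. Then, up to one global sign, it is induced by a graph isomorphism.

*Proof:* Call a split $y$ *composite* if there are splits $y',y''$ such that the three are linearly independent over $\mathbb Q$ and $y+y'+y''$ takes only even values. The isomorphism preserves this property. We show that the nonzero splits that are not composite are exactly the functionals $\pm\xi_e$, where $\xi_e(f):=f_e$.

Suppose $y$ is given by $Y\subseteq\delta(v)$, where both $Y$ and its complement have at least two edges. Partition $Y$ into nonempty sets $Y_1,Y_2$, and its complement into nonempty sets $Y_3,Y_4$. Let $y_i$ be the corresponding splits.

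Since $K-v$ is connected, conservation at $v$ is the only linear relation among the flows on $\delta(v)$. So $y_1,y_2,y_3$ are independent. The splits $y=y_1+y_2$, $y_1+y_3$ and $y_2+y_3$ show that $y$ is composite.

Conversely, suppose $\xi_e+y'+y''$ is always even, where $y',y''$ are given by $Y'\subseteq\delta(v)$ and $Y''\subseteq\delta(w)$. Recall that an edge set meeting every cycle evenly is a cut.

If $v\ne w$, replace $v$ by two vertices, one carrying $Y'$ and the other carrying the remaining edges. Join them by a new edge $e'$. Do the same at $w$, with a new edge $e''$. Circulations extend uniquely, with values $\pm y'$ and $\pm y''$ on the new edges. The set $\{e,e',e''\}$ is therefore a cut, and conservation across it gives $\xi_e\pm y'\pm y''=0$.

If $v=w$, the symmetric difference $\{e\}\triangle Y'\triangle Y''$ is a cut contained in $\{e\}\cup\delta(v)$. Since $K-v-e$ is connected, this cut is empty or equals $\delta(v)$. After complementing $Y''$ if necessary, $Y'\triangle Y''=\{e\}$. Again the three splits are dependent. So $\xi_e$ is not composite.

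The $\xi_e$ are nonzero and distinct up to sign, since $K$ has no cut with one or two edges. Hence the given isomorphism is a bijection of edges combined with signs. It preserves the minimal nonempty supports of circulations, which are the cycles. By Theorem 5, the bijection comes from a graph isomorphism.

Once orientations are matched through that isomorphism, the signs must be constant along every cycle. Any two edges lie on a common cycle, so all the signs agree. ∎

## V. MAIN RESULTS

The first theorem places no restriction on the directed or undirected cycles of an admissible graph, and does not require stability.

*Theorem 16 (Hidden nodes and arbitrary cycles):* Consider two networks as in Definition 7, with admissible graphs and with $\Phi_S=\Phi'_S$. They have the same number of hidden nodes. After renaming those nodes, $G'$ is obtained from $G$ by reversing a possibly empty set of free arcs, none of which joins two sensors.

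In particular, the undirected topologies coincide. If $G$ has no free arcs, the directed graphs coincide.

*Proof:* Let $\varphi$ be given by Proposition 13.

*Step 1: a 3-connected graph.* Extend $B$ to $B^+$ by adding three new rows and three new columns. Join each new row to all new columns and all sensor columns. The added edges form a 3-connected complete bipartite graph, which we call the *frame*.

Delete the rows of the roots of $G$, which have degree one. Then suppress the rows of single-parent nodes and the columns of simple confounders, replacing each by an edge between its two neighbors. No two suppressed vertices are adjacent, because each child of a simple confounder has at least two parents. The result is a loopless multigraph $K$ with the same circulations and splits as $B^+$.

We claim that $K$ is 3-connected. A tripod centered at $k$ gives three paths in $B$ from $c_k$ to distinct sensor columns, sharing only $c_k$. Indeed, only a leg that starts with an arc into $k$ uses $r_k$. Hence, after any two vertices of $K$ are deleted, every remaining column is still connected to the frame.

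It now suffices to find, from each row $r_j$ of $K$ outside the frame, three paths to distinct columns of $K$ that share only $r_j$.

- If no parent of $j$ is a simple confounder, use the edges to $c_j$ and to two parent columns.
- Otherwise, let $k$ be such a parent, with other child $j'$. Use $r_jc_j$ and $r_jc_kr_{j'}c_{j'}$. Let $l$ be the further parent of $j$ provided by Definition 3. If $l$ is not a simple confounder, use $r_jc_l$. If it is, its other child $j''$ differs from $j$ and $j'$, and we use $r_jc_lr_{j''}c_{j''}$.

This proves the claim. Construct $K'$ in the same way, with the same frame.

*Step 2: an isomorphism of these graphs.* A circulation of $B^+$ is a pair $(f,g)$, where $f\in\Lambda$ and $g$ is a flow on the frame that balances $f$ at the sensor columns. By Proposition 13, the map $(f,g)\mapsto(\varphi f,g)$ is an isomorphism of circulation groups.

It carries splits onto splits. Splits at new vertices are unchanged. Splits at old vertices other than sensor columns are covered by Lemma 14, part 1). A split at $c_a$ is the sum of a frame part and a functional $f(Y)$ with $Y\subseteq\delta(c_a)$ in $B$. By part 2), the latter corresponds to a functional of the same form at $c'_a$. The same reasoning applies to the inverse map.

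Proposition 15 gives a graph isomorphism $\theta:K\to K'$. It fixes every frame edge, and hence every frame vertex. The global sign is therefore positive.

*Step 3: rows and columns.* Let $k$ be a hidden tripod center, with legs ending at sensors $a_1,a_2,a_3$. The three treks give elements of $D_{a_1a_2}$, $D_{a_2a_3}$ and $D_{a_3a_1}$ that sum to zero. Multiply their three coefficients (1).

Each edge of the legs contributes $m_em_e^*$. Each row on a leg is counted twice, while the center is counted three times if it is a row. The product is thus positive when the center is a column, and negative when it is a row.

The corresponding product in the second network differs by the positive factor $c^3$. Hence $\theta(c_k)$ is a column. By symmetry, $\theta$ carries columns onto columns and rows onto rows.

An edge of $K$ between two columns represents one suppressed row. An edge between two rows represents one suppressed column. So $\theta$ extends to an isomorphism between $B$ and $B'$ with their root rows deleted. Identify these two graphs. Then $V=V'$, the map $\varphi$ is the identity, and $\tau=\tau'$ on $\Lambda$.

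*Step 4: the node belonging to each row.* Call $j$ the *head* of $r_j$ in $G$. The other neighbors of this row are the parents of $j$. It remains to compare the heads in the two networks.

Let $E_0$ be the set of edges used by elements of $D_{\emptyset\emptyset}$. It is the same for both networks. In either one, it consists of the arcs on directed cycles and the diagonal edges of the nodes on such cycles.

Thus $\lambda:=\mu_0\cap E_0$ and $\lambda':=\mu_0'\cap E_0$ are perfect matchings of the same vertex set. If they differed, then $\tau(\lambda'-\lambda)>0$ and $\tau'(\lambda'-\lambda)<0$, which is impossible. So the heads agree at every row touched by $E_0$.

Now let a row $r$ have different heads $j$ in $G$ and $j'$ in $G'$. Then $j$ is on no directed cycle of $G$, and $j'$ is on none of $G'$. Suppose $r$ has a third neighbor $c_l$.

By Lemma 9, the arc $(l,j)$ lies on a trek of $G$. This gives $f\in D_{ab}=D'_{ab}$, supported on a path through $c_l,r,c_j$. Write $f=\mu-\nu$ in $B'$, where both matchings miss the same single row.

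Let $U$ be the set of proper ancestors of $j'$ in $G'$. It contains $j$ and $l$, but not $j'$. Consider the $|U|+1$ rows of $U\cup\{j'\}$ in $B'$. The rows of $U$ have neighbors only among the columns of $U$. The remaining row $r$ is matched to $c_j$ or $c_l$ in each matching.

Both matchings cover at least $|U|$ of these rows. Hence both match the same $|U|$ rows onto all the columns of $U$. The restriction of $f$ to these rows is then a nonzero circulation. This is impossible, because $f$ is supported on a path.

So heads can differ only at rows of degree two, where the effect is to reverse one arc $(i,j)$. In that case, either $i$ is a root of $G$, or the row $r_i$ has also changed its head and the only arc into $i$ is reversed as well. Continuing backwards, we cannot close a directed cycle, so we reach a root. Thus $(i,j)$ is free.

Finally, if $i$ and $j$ were both sensors, the path $c_i\,r\,c_j$ would define an element of $\Lambda$ whose lags in the two networks have opposite signs. ∎

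With enough feedback, one sensor is sufficient.

*Theorem 17 (One sensor):* Consider two stable networks as in Definition 7, with strongly 2-connected graphs and $S=\{a\}$. If $\Phi_{aa}=\Phi'_{aa}$, then the directed graphs are isomorphic, by an isomorphism fixing $a$.

*Proof:* With one sensor, $\Lambda$ is the group of circulations of $B$. By Lemma 9, Proposition 13 and Lemma 14, we can apply Proposition 15 directly to $B$ and $B'$. Thus $\varphi$ is induced, up to sign, by a graph isomorphism $\theta$.

Apply the proof of Lemma 10 after deleting the arcs that leave $a$. All the resulting generators belong to $D_{aa}$, so this set generates the circulations of $B-c_a$. Since $B-c_a$ is 2-connected, the edges on which all of $D_{aa}$ vanishes are exactly those of $\delta(c_a)$.

Hence $\theta(c_a)=c'_a$, and $\theta$ carries columns to columns. Identify $B$ with $B'$. Then $\varphi$ is plus or minus the identity.

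Both $\Delta$ and $\Delta'$ lie in $\mathbb F[\tau(\Lambda)]$ and are irreducible there. Since $\Delta\Delta^*=c\Delta'\Delta'^*$, the determinant $\Delta'$ is a monomial multiple of $\Delta$ or of $\Delta^*$.

After clearing denominators, $\Delta$ is an exponential polynomial with at least two exponents. By Hadamard's factorization theorem it has infinitely many zeros. Stability places them in the left half-plane, so $\Delta^*$ has infinitely many zeros in the right half-plane. Stability of the second network therefore excludes a multiple of $\Delta^*$.

The least exponent of both $\Delta$ and $\Delta'$ is zero, so their exponent sets coincide. Writing $\mathcal M$ for the set of perfect matchings of $B$, we obtain
$$\mathcal M-\mu_0=\pm(\mathcal M-\mu_0').$$

With the minus sign, every perfect matching would be contained in $\mu_0\cup\mu_0'$. But every edge belongs to a perfect matching, and $B$ has minimum degree at least three. So the sign is positive. The finite set $\mathcal M$ is then invariant under translation by $\mu_0-\mu_0'$, which gives $\mu_0=\mu_0'$. The equation graph and its diagonal matching determine the directed graph. ∎

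The proportion of directed graphs on $n$ labeled nodes that are strongly 2-connected tends to one. The graph hypothesis of Theorem 17 thus holds for almost all directed graphs.

## VI. INTEGER DELAYS AND EXAMPLES

In discrete time, take $H_{ji}(z)=R_{ji}(z)z^{-\tau_{ji}}$ with positive integer delays. Replace the imaginary axis by the unit circle, and put $f^*(z):=f(1/z)$. Stability now means that $\Delta$ has no zeros with $|z|\ge1$. In place of rational independence, call the delays *$L$-nonresonant* if
$$|m\cdot\tau|>L\qquad\text{for all }m\in\mathbb Z^A\text{ with }0<\|m\|_\infty\le L.$$
The fraction of vectors in $\{1,\dots,T\}^A$ that violate this condition is at most $(2L+1)^{|A|+1}/T$.

*Theorem 18:* For all $n_0,d_0$ there is an $L$ with the following property. Theorems 16 and 17 hold for discrete-time networks with at most $n_0$ nodes and $L$-nonresonant delays, whose functions $R_{ji}$ and $\sigma_j$ have degree at most $d_0$.

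*Proof:* Suppose there is a pair of counterexamples for every $L$. Pass to a subsequence on which the graphs and sensors are fixed. Let $t_L\in\mathbb Z^{A\sqcup A'}$ collect all the delays. By a diagonal argument, we may assume that for every integer vector $m$, the sequence $m\cdot t_L$ is eventually constant or tends to $\pm\infty$.

The vectors of the first kind form a subgroup $Z_0$ with torsion-free quotient. Write $\mathbb Z^{A\sqcup A'}=Z_0\oplus\Gamma$, and order $\Gamma$ by the sign of the limit. For large $L$, each delay is $\kappa_e+\gamma_e\cdot t_L$, with $\kappa_e$ constant and $\gamma_e\in\Gamma$. By nonresonance, the $\gamma_e$ of each network are positive and independent.

Form the networks over $\mathbb F[\Gamma]$ with links $z^{-\kappa_e}R_e(z)u^{\gamma_e}$. They satisfy (F1) and (F2). They also satisfy (F3) for large $L$. Otherwise, the actual loop gain would have modulus one and nonzero winding number, and would equal one somewhere on the circle.

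Consider the elements $Q_{ab}\Delta'\Delta'^*-Q'_{ab}\Delta\Delta^*$. Their exponents lie in a fixed finite set, and their coefficients have bounded degree. They vanish under the substitution $u^\gamma\mapsto z^{-\gamma\cdot t_L}$. For large $L$, distinct nonzero terms have different orders at $z=0$ and cannot cancel. So these elements already vanish in $\mathbb F[\Gamma]$, and the preceding proofs apply.

It remains to check the one use of stability in Theorem 17. Suppose $\Delta'=c_1u^\gamma\Delta^*$. Then $c_1$ is a ratio of coefficients and has bounded degree. After substitution, the number of nonzero zeros of $\Delta$, counted with multiplicity, tends to infinity with $L$, because the gaps between its exponents do. These zeros lie inside the unit circle. Hence $\Delta'$ has zeros outside it for large $L$, contrary to stability. ∎

The proof does not give an explicit value of $L$. We close with examples showing the scope of Theorem 16 and the role of its hypotheses.

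*Three sensors, any size.* Take nodes $1,\dots,n$ and sensors $n-2,n-1,n$. For each $i\le n-3$, include arcs from $i$ to $i+1$, $i+2$ and $i+3$. Add any further arcs, including feedback from the sensors. The three residue classes modulo three provide a tripod at each hidden node, so all these graphs are admissible.

*Polytrees.* A polytree is admissible exactly when every hidden node has at least two children, and both children of any hidden root with exactly two children have another parent. These are degree conditions of the kind used in [5]. Definition 3 extends them to graphs with cycles.

*Two paths are not enough.* Let a hidden root feed two sensors $a,b$ through pure delays $\tau_a<\tau_b$, with all noise spectra equal to one. The same $\Phi_S$ is produced with no hidden node, by
$$H_{ba}=\tfrac12e^{-s(\tau_b-\tau_a)},\qquad\sigma_a=2,\qquad\sigma_b=\tfrac32.$$

*A condition on the delays is needed.* Let one hidden root with noise spectrum two feed three sensors through equal pure delays. Replace it by two such roots, each with noise spectrum one. Both graphs are admissible, and $\Phi_S$ is unchanged.

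*Free arcs can be ambiguous.* Let $k$ be a root and the only parent of a hidden node $j$. Replace $x_j(t)$ by $x_j(t+t_0)$, with $t_0>\tau_{jk}$. Write $x_k$ as its Wiener estimate from this signal plus an uncorrelated residual. The arc is reversed and has delay $t_0-\tau_{jk}$, while the other arcs leaving $j$ gain a delay $t_0$. The delays remain independent for almost every $t_0$, and the sensor signals do not change.
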